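\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hpc}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ex}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\vrho}{\bm{\rho}}
\newcommand{\Rad}{\mathfrak{R}_{\mathrm{ad}}}
\newcommand{\Ror}{\mathfrak{R}_{\mathrm{or}}}

\title{How Much Unranked Data Can Help:\\ Optimal Adaptivity in Multitask Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multitask learner receives $n$ examples from each of $N$ sources that share an optimal classifier, and is not told which sources are informative about its target. \citet{hanneke2026more} showed that such a learner can miss the oracle minimax rate however large $n$ is. Their theorem needs super-exponentially many tasks, $N\geq n^{n\beta/(1-\beta)}$ for Bernstein exponent $\beta$, and the loss it certifies does not grow with $N$.

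In this paper, we determine the optimal adaptive rate, up to logarithmic factors, for all $n$, $N$, $\beta\in[0,1)$, all transfer exponents $\rho_t\geq1$, and every fixed VC class. One voting algorithm attains it without any distributional information. In particular, adaptation costs a factor of at least $N^{(1-\beta)/(4-2\beta)}$, up to logarithms, with no condition relating $N$ to $n$. This factor is the worst possible when $\beta\leq1/2$, and we find the worst factor for $\beta>1/2$ as well. These results answer the questions of Hanneke and Xu on optimal adaptivity and on the number of tasks at which adaptation breaks down.
\end{abstract}

\section{Introduction}\label{sec:intro}
Multitask learning tries to compensate for scarce data on one problem with data from related problems. Even when all the problems have the same optimal classifier, their datasets can differ greatly in value, and a large amount of nearly uninformative data can drown out a small amount of useful data. A learner that knows how the sources rank can discard the poor ones. An \emph{adaptive} learner has to work from the samples alone.

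\citet{hanneke2022no} found the minimax rate for learners that know the ranking, and proved that adaptive learners cannot always match it when the sample size per task satisfies $n<2/\beta-1$. \citet{hanneke2026more} extended the impossibility to every $n$, using $N\geq n^{n\beta/(1-\beta)}$ tasks. In the other direction, pooling all the data is nearly optimal when $N$ is polylogarithmic in $n$. Hanneke and Xu asked what happens in between, and specifically whether adaptation fails at a threshold $N^*=\mathrm{poly}(n)$. They also asked for the best rate available to adaptive learners, and for an algorithm that achieves it.

We answer these questions up to logarithmic factors. We prove a lower bound for every choice of $n$, $N$ and transfer exponents, which contains the bound of Hanneke and Xu as a special case, and we give an adaptive algorithm that matches it everywhere. There turns out to be no polynomial threshold. The price of adaptation is polynomial in $N$ from the start, so it is polylogarithmic in $n$ only if $N$ is. We also show that, for every $n$, a polynomial number of noiseless sources can be hidden so well that no adaptive learner improves on the target sample alone.

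\subsection{Related Works}
The closest works are the two just mentioned, which we review in Subsection~\ref{subsec:background}. Transfer exponents were introduced by \citet{hanneke2019value}, who showed that adaptation is possible with one source. \citet{chakraborty2026cost} study the cost of adaptation in parametric estimation from biased sources. In their model the source parameters differ from the target parameter, and their results do not cover the classification problem considered here. Another relative is the estimation of a common mean from observations with unknown, unequal variances, for which \citet{compton2024near} obtain near-optimal rates.

Several of our tools are borrowed. The two-point domain and the random assignment of distributions to tasks come from \citet{hanneke2022no}, and \citet{hanneke2026more} bound a divergence between the resulting mixtures directly, as we do. The second-moment calculation that hides $\sqrt N$ signals among $N$ observations is standard in signal detection \citep{ingster2003}. Building an estimator from pairwise tests goes back to Le Cam and Birg\'e \citep[see][]{birge2006}, and tests that compare square roots of counts are used for adaptive location estimation by \citet{compton2025attain}. The new ingredients are a hierarchy of noisy sources that conceal one another, and a maximum principle showing that this hierarchy is extremal.

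\subsection{Organization}
Section~\ref{sec:prelim} defines the model. Section~\ref{sec:main} recalls the known lower bounds and summarizes ours. Section~\ref{sec:agnostic} treats $\beta=0$, where the answer is simplest. Section~\ref{sec:general} states the general lower bound, the algorithm, and the price of adaptation, and Section~\ref{sec:discussion} lists what remains open. The proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}
Let $\hpc\subseteq\{\pm1\}^{\mathcal X}$ be a fixed class with $|\hpc|\geq3$ and VC dimension $d<\infty$, subject to the usual measurability conventions. For a distribution $P$ on $\mathcal X\times\{\pm1\}$, write $\mathrm{er}_P(h)=P(h(X)\neq Y)$ and $\ex_P(h)=\mathrm{er}_P(h)-\inf_{h'\in\hpc}\mathrm{er}_P(h')$, and abbreviate $P(h(X)\neq h'(X))$ to $P(h\neq h')$.

\begin{definition}[\textbf{Bernstein class condition}]
Let $\beta\in[0,1]$ and $C_\beta\geq2$. A distribution $P$ with risk minimizer $h^*\in\hpc$ satisfies the $(C_\beta,\beta)$ \emph{Bernstein class condition} if $P(h\neq h^*)\leq C_\beta\,\ex_P(h)^\beta$ for all $h\in\hpc$.
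\end{definition}

\begin{definition}[\textbf{Transfer exponent}]
Let $C_\rho\geq2$. A distribution $P$ has \emph{transfer exponent} $\rho$ to $\D$ if $\ex_\D(h)\leq C_\rho\,\ex_P(h)^{1/\rho}$ for all $h\in\hpc$.
\end{definition}

We read $x^0$ and $x^{1/\infty}$ as $1$, so $\beta=0$ and $\rho=\infty$ impose nothing. The learner sees independent datasets $Z_t\sim P_t^n$ for $t\in[N]$, and a target dataset $Z_\D\sim\D^{n_\D}$. Here $n,N\geq1$ and $n_\D\geq0$, and negative powers of $0$ are $\infty$. Put $\bar n=nN+n_\D$. For $\vrho\in[1,\infty]^N$, the class $\M(\vrho)$ consists of the joint laws $\Pi$ for which
\begin{itemize}
\item[(1)] one $h^*\in\hpc$ minimizes the risk under each of $P_1,\dots,P_N,\D$;
\item[(2)] each $P_t$ has transfer exponent $\rho_t$ to $\D$;
\item[(3)] each of $P_1,\dots,P_N,\D$ satisfies the $(C_\beta,\beta)$ Bernstein class condition.
\end{itemize}
We take $\beta<1$ throughout, since pooling is nearly minimax optimal at $\beta=1$ \citep{hanneke2022no}. The sorted exponents are $\rho_{(1)}\leq\dots\leq\rho_{(N)}$. We write $\vrho^k$ for the profile with $k$ exponents equal to $1$ and all others equal to $\infty$.

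Let $\overline\M(\vrho)$ be the union of $\M(\vrho')$ over all rearrangements $\vrho'$ of $\vrho$. The \emph{oracle} and \emph{adaptive} minimax risks are
\[
\Ror(\vrho)=\inf_{\hat h}\sup_{\Pi\in\M(\vrho)}\E_\Pi\big[\ex_\D(\hat h)\big],
\qquad
\Rad(\vrho)=\inf_{\hat h}\sup_{\Pi\in\overline\M(\vrho)}\E_\Pi\big[\ex_\D(\hat h)\big].
\]
A lower bound on $\Rad$ thus applies even to learners that know $\beta$, $C_\beta$, $C_\rho$ and the multiset of exponents. Our algorithm will use none of this information.

We write $\asymp$ for equality up to a factor $C\log^C(2\bar n)$, where $C$ depends only on $d,\beta,C_\beta,C_\rho$. By Theorem~1 of \citet{hanneke2022no} and the remark following it,
\begin{equation}\label{eq:oracle}
\Ror(\vrho)\asymp r_{\mathrm{or}}(\vrho):=\min\Big\{n_\D^{-1/(2-\beta)},\ \min_{k\in[N]}(nk)^{-1/((2-\beta)\rho_{(k)})}\Big\}.
\end{equation}
We use \eqref{eq:oracle} only to compare $\Rad$ with $\Ror$. Finally, set
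\[
\alpha=\frac{1-\beta}{2-\beta},\qquad \gamma=\frac{1-\beta}{\beta},\qquad \nu=n^\gamma,\qquad R=\frac N{\nu^2},
\]
with $\nu=\infty$ and $R=0$ if $\beta=0$. Then $1-\alpha=1/(2-\beta)$, and for $\beta>0$,
\begin{equation}\label{eq:identities}
1-2\alpha=\frac1{1+2\gamma}=\frac{\beta}{2-\beta},\qquad \nu^{1-2\alpha}=n^\alpha,\qquad \nu R^\alpha=(nN)^\alpha .
\end{equation}

\section{Main Results}\label{sec:main}
All the hard instances in this paper live on two points. Among three distinct hypotheses, some two are not negations of each other. Hence there are $h_+,h_-\in\hpc$ and $x_0,x_1\in\mathcal X$ with $h_+(x_0)=h_-(x_0)=:y_0$ and $h_\sigma(x_1)=\sigma$. This is all that our lower bounds require of $\hpc$.

A \emph{type} is a pair $(p,b)\in(0,1/2]\times[0,1]$. For $\sigma\in\{\pm1\}$, it defines the distribution
\[
P^\sigma_{p,b}(x_0,y_0)=1-p,\qquad P^\sigma_{p,b}(x_1,y)=p\,\frac{1+\sigma yb}{2}\quad(y=\pm1).
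\]
We call $pb$ the \emph{signal} of the type, and call the type \emph{admissible} if $p\leq2(pb)^\beta$.

\begin{lemma}\label{lem:types}
Under $P^\sigma_{p,b}$, the classifier $h_\sigma$ is optimal, and every $h$ with $h(x_1)\neq\sigma$ has excess risk at least $pb$. If $(p,b)$ is admissible, the Bernstein class condition holds. If $\rho\geq1$ and $pb\geq(p'b')^\rho$, then $P^\sigma_{p,b}$ has transfer exponent $\rho$ to $P^\sigma_{p',b'}$.
\end{lemma}

\subsection{Background}\label{subsec:background}
\citet{hanneke2022no} mix noiseless sources with many copies of one noisy source. Some noisy datasets happen to consist of $n$ identically labeled copies of $x_1$, and these are indistinguishable from the noiseless datasets. The adaptive risk then stays of order $\min\{1,n_\D^{-1/(2-\beta)}\}$ as $N$ grows, while the oracle risk tends to zero. Enough such datasets occur only when $n<2/\beta-1$.

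\citet[Theorem 5.2]{hanneke2026more} take $n_\D=0$ and use two noisy types. There are $t^*=\sqrt{Nn^{n\beta/(2-\beta)}}$ sources with signal $(n\sqrt N)^{-1/(2-\beta)}$, and the others have signal $(nN)^{-1/(2-\beta)}$. For $N\geq n^{n\beta/(1-\beta)}$ they obtain the adaptive lower bound $\Omega((n\sqrt N)^{-1/(2-\beta)})$, against an oracle rate of $(nt^*)^{-1/(2-\beta)}$. The quotient of these rates is
\begin{equation}\label{eq:oldgap}
n^{n\beta/(2(2-\beta)^2)} ,
\end{equation}
which is independent of $N$, and is at most $N^{\alpha/(2(2-\beta))}$ under their assumption.

\subsection{Our New Results}
We show that
\begin{equation}\label{eq:rate}
\Rad(\vrho)\asymp r(\vrho):=\min\Big\{n_\D^{-1/(2-\beta)},\ \min_{k\in[N]}\phi(k)^{1/\rho_{(k)}}\Big\}
\end{equation}
for an explicit function $\phi$ (Theorems~\ref{thm:lower} and~\ref{thm:upper}). When $N\leq n^{2(1-\beta)/\beta}$, this function is
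\[
\phi(k)=(nk)^{-1/(2-\beta)}\cdot\min\{k,N/k\}^{(1-\beta)/(2-\beta)} .
\]
The first factor is the oracle rate for $k$ good sources, and the second is the cost of not knowing where they are. For larger $N$, further phases appear in the range $n^{(1-\beta)/\beta}<k<\sqrt N$; see \eqref{eq:phi}.

At $k=\sqrt N$, the cost is $N^{\alpha/2}$ for all $n$ and $N$ (Corollary~\ref{cor:nfl}). This removes the condition on $N$ from the theorem of Hanneke and Xu, and exceeds \eqref{eq:oldgap} by a power of $N$ wherever their theorem applies. Theorem~\ref{thm:nogain} gives the stronger conclusion of Hanneke and Kpotufe, a lower bound that does not decay with $N$, for every $n$. Corollary~\ref{cor:price} identifies the largest cost over all profiles.

\section{The Agnostic Case}\label{sec:agnostic}
When $\beta=0$, every type is admissible and the answer is short.

\begin{theorem}\label{thm:agnostic}
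Let $\beta=0$ and $n_\D\leq n$. For all $k\in[N]$,
\[
\Rad(\vrho^k)\asymp\frac1{\sqrt n}\min\Big\{1,\frac{\sqrt N}k\Big\},
\qquad\text{whereas}\qquad
\Ror(\vrho^k)\asymp\frac1{\sqrt{nk}} .
\]
\end{theorem}

So, to an adaptive learner, $\sqrt N$ good sources are worth little more than one. Informally, give $k$ sources a label bias $b$ at $x_1$, and give the others almost none. A single dataset reveals the sign of the bias when $b\gg1/\sqrt n$. The pooled sample reveals it when $knb\gg\sqrt{nN}$. If neither condition holds, a second-moment calculation shows that no test succeeds.

Two difficulties arise when $\beta>0$. First, the Bernstein condition forces a source with small bias to put little mass on $x_1$, so the number of visits to $x_1$ may betray the good sources. The remedy is to give the good sources the same marginal as the noisy ones and to raise only their bias. Second, the bias cannot exceed $1$. With very many tasks, the good sources must therefore visit $x_1$ more often than typical noisy sources do. How many of them can still be hidden is the main question of the next section.

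\section{Optimal Adaptation}\label{sec:general}

\subsection{Formalization}\label{subsec:formalization}
The exponents in the general rate come from a piecewise linear function.

\begin{lemma}\label{lem:g}
Let $\beta\in(0,1)$, $s_0=0$, and $s_j=j+\gamma$ for $j\geq1$. There is a unique function $g:[0,\infty)\to\mathbb R$ that is affine on each $[s_{j-1},s_j]$ and satisfies
\begin{equation}\label{eq:g}
g(0)=1,\qquad g(j+\gamma)=g(j)/2\quad(j=1,2,\dots).
\end{equation}
It is positive, decreasing and convex. The numbers $a_j:=g(j)/2$ satisfy
\[
a_j=\frac12\Big(1-\frac{j\beta}{2-\beta}\Big)\ \text{ if }0\leq j\leq1/\beta,
\qquad
a_j=\alpha(1-\beta)^{j-1}\ \text{ if }\beta\geq1/2,\ j\geq1 .
\]
In particular, $a_0=1/2$ and $a_1=\alpha$.
\end{lemma}

For real $k\in[1,N]$, define
\begin{equation}\label{eq:phi}
\phi(k)=
\begin{cases}
(nk)^{-1/(2-\beta)}\min\{k,N/k\}^{\alpha} & \text{if }\min\{k,\sqrt N\}\leq\nu\quad\text{(regime I)},\\[6pt]
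\dfrac1n\min\Big\{1,\ \min\limits_{j\in[n]}\big(\nu R^{a_j}/k\big)^{1/j}\Big\} & \text{otherwise}\quad\text{(regime II)}.
\end{cases}
\end{equation}
Regime II occurs only if $\beta>0$ and $R>1$. This completes the definition of $r(\vrho)$ in \eqref{eq:rate}.

\begin{lemma}\label{lem:phi}
The function $\phi(k)$ is nonincreasing and $k\phi(k)$ is nondecreasing. Moreover, $\phi(1)=n^{-1/(2-\beta)}$, and $\phi(k)=(nN)^\alpha/(nk)$ for all $k\geq\sqrt N$.
\end{lemma}

Here is an informal reading of \eqref{eq:g}, with $n$ treated as a constant. Suppose the noisy sources have types $(p_t,p_t^\gamma)$, which is about as noisy as the Bernstein condition permits, and write $\sum_tp_t^s=N^{g(s)}$. About $N^{g(j)}$ datasets visit $x_1$ exactly $j$ times. The sum of their labels at $x_1$ has mean of order $N^{g(j+\gamma)}$ and fluctuations of order $N^{g(j)/2}$. It conceals $\sigma$ only if $g(j+\gamma)\leq g(j)/2$, and Lemma~\ref{lem:g} describes the largest convex function obeying all these constraints. Adding $k$ noiseless sources with signal $\epsilon$ shifts the sum by $k\epsilon^j$. They remain hidden if $k\epsilon^j\leq N^{a_j}$ for each $j$, which is the condition in regime II.

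A single noisy type corresponds to an affine $g$, and the best one reaches zero at $s=2/\beta-1$. This accounts for the restriction on $n$ in \citet{hanneke2022no}. With a hierarchy of types, $g$ stays positive forever.

\subsection{A Tight No-free-lunch Theorem}

\begin{theorem}[\textbf{Adaptive lower bound}]\label{thm:lower}
There is an absolute constant $c>0$ such that, for all $\beta\in[0,1)$, $n,N\geq1$, $n_\D\geq0$ and $\vrho\in[1,\infty]^N$,
\[
\Rad(\vrho)\geq\frac cq\,r(\vrho),
\]
where $q$ is the smaller of $\log_2(4N)$ and the number of distinct entries of $\vrho$.
\end{theorem}

For two-valued profiles, no logarithm is lost. The instance of \citet{hanneke2026more} has $t^*$ exponents equal to $1$ and the others equal to $\rho_Q=\log(nN)/\log(n\sqrt N)$. Their condition on $N$ says that $t^*\leq N^{(1+\alpha)/2}$. Lemma~\ref{lem:phi} then gives $\phi(t^*)\geq(n\sqrt N)^{-1/(2-\beta)}=\phi(N)^{1/\rho_Q}$, so Theorem~\ref{thm:lower} recovers their lower bound for this class. A different profile gives a larger gap.

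\begin{corollary}[\textbf{Any number of tasks}]\label{cor:nfl}
Let $\beta\in[0,1)$, $n,N\geq1$, $n_\D\leq n$ and $k=\lceil\sqrt N\rceil$. For an absolute constant $c>0$,
\[
\Rad(\vrho^k)\geq c\,N^{\frac{1-\beta}{2(2-\beta)}}\,(n\sqrt N)^{-1/(2-\beta)},
\qquad\text{whereas}\qquad
\Ror(\vrho^k)\asymp(n\sqrt N)^{-1/(2-\beta)} .
\]
\end{corollary}

\begin{theorem}[\textbf{No gain from the sources}]\label{thm:nogain}
Let $\beta\in(0,1)$, $n\geq1$ and $N>\nu^2$. For an absolute constant $c>0$ and every integer $1\leq k\leq N^{a_n}/(64n^n)$,
\[
\Rad(\vrho^k)\geq c\min\big\{1,n_\D^{-1/(2-\beta)}\big\}.
\]
\end{theorem}

Fix $n$ and $n_\D$, and take the largest permitted $k$. Since $a_n>0$, the oracle risk decays polynomially in $N$, while the adaptive risk stays bounded away from zero.

To prove both theorems, we draw the types of the sources independently from a prior, and show that the resulting laws of one dataset under $\sigma=\pm1$ are within squared Hellinger distance $O(1/N)$. In regime I, the good sources hide in a group of $\min\{k^2,N\}$ sources with a common marginal. In regime II, the prior has one noisy type for each of the first $n$ affine pieces of $g$. A general profile is handled by averaging at most $q$ of these priors.

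\subsection{Quorum Voting Achieves Optimal Adaptivity}
Our algorithm compares hypotheses in pairs. A \emph{voter} is a block of examples. It votes for $h'$ against $h$ if $h'$ makes strictly fewer mistakes on the block. We use three kinds of \emph{panels} of voters.
\begin{itemize}
\item \textbf{Single-task panels.} For each of $Z_1,\dots,Z_N,Z_\D$, the voters are its individual examples.
\item \textbf{Pooled panel.} The voters are the $nN$ individual source examples.
\item \textbf{Quorum panels.} For each $j\in[n]$, the voters are the datasets $Z_1,\dots,Z_N$. A dataset abstains unless $h$ and $h'$ disagree on at least $j$ of its examples.
\end{itemize}
Let $V_{\mathsf P}(h',h)$ be the number of votes for $h'$ against $h$ in the panel $\mathsf P$. The first kind of panel plays the role of the intersection of confidence sets in \citet[Algorithm 1]{hanneke2026more}, and the second plays the role of pooling. The third exploits the Bernstein condition: a source on which $h$ often disagrees with $h^*$ cannot be very noisy about which of the two is better.

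\begin{algorithm}[h]
\caption{Quorum Voting}\label{algo:quorum}
\begin{algorithmic}[1]
\REQUIRE Datasets $Z_1,\dots,Z_N,Z_\D$, class $\hpc$, confidence parameter $\delta\in(0,1]$.
\STATE Set $L=\log\big(16(2\bar n+1)^{d+1}/\delta\big)$.
\STATE Declare $h$ \emph{defeated} if $\sqrt{V_{\mathsf P}(h',h)}-\sqrt{V_{\mathsf P}(h,h')}>6\sqrt L$ for some $h'\in\hpc$ and some panel $\mathsf P$.
\STATE Return any undefeated $\hat h\in\hpc$, or any element of $\hpc$ if there is none.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[\textbf{Adaptive upper bound}]\label{thm:upper}
Let $\beta\in[0,1)$. There is a constant $C=C(\beta,C_\beta,C_\rho)$ such that, for all $n,N,n_\D,\vrho$ and $\Pi\in\overline\M(\vrho)$, the output of Algorithm~\ref{algo:quorum} satisfies
\[
\ex_\D(\hat h)\leq CL^3\,r(\vrho)
\]
with probability at least $1-\delta$. With $\delta=1/\bar n$, it satisfies $\E[\ex_\D(\hat h)]\leq C(d\log(2\bar n))^3\,r(\vrho)$.
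\end{theorem}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together prove \eqref{eq:rate}. They also explain the optimality of pooling in the example of Hanneke and Xu. For the profile $\vrho^k$ with $n_\D=0$, pooling has risk at most $(nN)^\alpha/(nk)$ up to logarithms \citep[Corollary 2]{hanneke2022no}. By Lemma~\ref{lem:phi}, this is the optimal adaptive rate whenever $k\geq\sqrt N$.

\subsection{The Price of Adaptation}

\begin{corollary}\label{cor:price}
Let $\beta\in[0,1)$, $n\geq2$ and $n_\D\leq n$. Then
\[
\sup_{\vrho\in[1,\infty]^N}\frac{\Rad(\vrho)}{\Ror(\vrho)}\asymp
\begin{cases}
N^{\frac{1-\beta}{2(2-\beta)}} & \text{if }\beta\leq1/2\text{ or }N\leq n^{2(1-\beta)/\beta},\\[6pt]
N^{\frac{1-\beta}{2(2-\beta)}}\Big(\dfrac N{n^{2(1-\beta)/\beta}}\Big)^{\frac{\beta(1-\beta)(2\beta-1)}{2(2-\beta)^2}} & \text{otherwise.}
\end{cases}
\]
In particular, the left side is $O(\mathrm{polylog}(n))$ if and only if $N=O(\mathrm{polylog}(n))$.
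\end{corollary}

Thus $N=n^\xi$ tasks already force a polynomial loss, for every $\xi>0$. When $\beta\leq1/2$, more data per task does not reduce the worst-case price at all, apart from logarithmic factors.

\section{Discussion and Future Research}\label{sec:discussion}
We have characterized the adaptive minimax risk up to logarithmic factors, for sources of equal size and a fixed VC class. Three directions remain.

\paragraph{Logarithms and Dimension.} Our bounds differ by a factor of order $q(d\log(2\bar n))^3$. They do not determine the optimal dependence on $d$, nor the exact price of adaptation when $N$ is polylogarithmic in $n$.

\paragraph{Unequal Sample Sizes.} The size of a dataset is visible to the learner, which limits the sources among which it can hide. We do not know the analogue of \eqref{eq:phi} for arbitrary sizes.

\paragraph{Computation.} Algorithm~\ref{algo:quorum} searches over pairs of hypotheses, and the set of participating datasets changes with the pair. It would be useful to know whether polynomially many calls to an ERM oracle can attain the same rate.

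\section*{Impact Statement}
This work is mathematical, and we foresee no direct societal consequences.

\begin{thebibliography}{9}
\bibitem[Birg\'e(2006)]{birge2006}
L.~Birg\'e. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Annales de l'Institut Henri Poincar\'e (B)}, 42(3):273--325, 2006.

\bibitem[Chakraborty and Maity(2026)]{chakraborty2026cost}
A.~Chakraborty and S.~Maity. The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471, 2026.

\bibitem[Compton and Valiant(2024)]{compton2024near}
S.~Compton and G.~Valiant. Near-optimal mean estimation with unknown, heteroskedastic variances. In \emph{STOC}, 2024. arXiv:2312.02417.

\bibitem[Compton and Valiant(2025)]{compton2025attain}
S.~Compton and G.~Valiant. Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730, 2025.

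\bibitem[Hanneke and Kpotufe(2019)]{hanneke2019value}
S.~Hanneke and S.~Kpotufe. On the value of target data in transfer learning. In \emph{NeurIPS}, 2019.

\bibitem[Hanneke and Kpotufe(2022)]{hanneke2022no}
S.~Hanneke and S.~Kpotufe. A no-free-lunch theorem for multitask learning. \emph{Annals of Statistics}, 50(6):3119--3143, 2022. Numbering as in arXiv:2006.15785.

\bibitem[Hanneke and Xu(2026)]{hanneke2026more}
S.~Hanneke and M.~Xu. When more data doesn't help: Limits of adaptation in multitask learning. In \emph{ICML}, 2026. arXiv:2601.20774.

\bibitem[Ingster and Suslina(2003)]{ingster2003}
Yu.~I.~Ingster and I.~A.~Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
\end{thebibliography}

\appendix

\section{Missing proofs from Section~\ref{sec:main}}

\begin{proof}[Proof of Lemma~\ref{lem:types}]
The classifier $h_\sigma$ is a Bayes classifier, and
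\[
\ex_{P^\sigma_{p,b}}(h)=(1-p)\mathbf 1\{h(x_0)\neq y_0\}+pb\,\mathbf 1\{h(x_1)\neq\sigma\}.
\]
If $h(x_0)\neq y_0$, this is at least $1/2$. The right sides of the Bernstein and transfer inequalities are then at least $1$, so both hold. If $h$ differs from $h_\sigma$ at $x_1$ but not at $x_0$, the inequalities read $p\leq C_\beta(pb)^\beta$ and $p'b'\leq C_\rho(pb)^{1/\rho}$, which follow from the hypotheses. Otherwise both left sides vanish.
\end{proof}

\section{Missing proofs from Section~\ref{sec:agnostic}}

\begin{proof}[Proof of Theorem~\ref{thm:agnostic}]
For $\beta=0$, every $k$ is in regime I and $\phi(k)=n^{-1/2}\min\{1,\sqrt N/k\}$. Since $n_\D\leq n$, we have $r(\vrho^k)=\phi(k)$ and $r_{\mathrm{or}}(\vrho^k)=(nk)^{-1/2}$. Apply \eqref{eq:oracle} and Theorems~\ref{thm:lower} and~\ref{thm:upper}, which are proved below.
\end{proof}

\section{Missing proofs from Section~\ref{sec:general}}

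\subsection{The rate function}

\begin{proof}[Proof of Lemma~\ref{lem:g}]
Write $-\theta_j$ for the slope on $[s_{j-1},s_j]$. Given $g(0)=1$, the condition at $j=1$ is $1-(1+\gamma)\theta_1=(1-\theta_1)/2$, that is, $\theta_1=1/(1+2\gamma)$. Subtracting consecutive conditions shows that the remaining ones are equivalent to
\begin{equation}\label{eq:slopes}
2\theta_j=\int_{j-1}^j(-g'(s))\,ds\qquad(j\geq2).
\end{equation}
If $\gamma\leq1$, this reads $2\theta_j=\gamma\theta_{j-1}+(1-\gamma)\theta_j$, or $\theta_j=(1-\beta)\theta_{j-1}$. If $\gamma>1$, then $j<s_{j-1}$, so \eqref{eq:slopes} defines $\theta_j$ in terms of earlier slopes, starting with $\theta_2=\theta_1/2$. In that case, suppose $\theta_1\geq\dots\geq\theta_j>0$ with $j\geq2$. Then $-g'$ is positive and nonincreasing on $[0,j+1]$, and \eqref{eq:slopes} gives $0<\theta_{j+1}\leq\theta_j$.

In both cases, $g$ exists, is unique, and is decreasing and convex. By \eqref{eq:g}, $a_j=g(j)-g(j+\gamma)>0$ for all $j\geq1$, so $g$ is positive. When $\gamma\leq1$, the same identity gives $a_j=\gamma\theta_j=\alpha(1-\beta)^{j-1}$. Finally, $g(s)=1-s\beta/(2-\beta)$ for $s\leq s_1=1/\beta$.
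\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:phi}]
In regime I,
\begin{equation}\label{eq:phiI}
\phi(k)=\frac{(nm)^\alpha}{nk},\qquad m=\min\{k^2,N\}.
\end{equation}
If both regimes occur, they meet at $k=\nu$, where both formulas equal $1/n$ by \eqref{eq:identities}. So $\log\phi$ is a continuous, piecewise affine function of $\log k$ with slopes in $[-1,0]$. This gives the two monotonicity claims. The value $\phi(1)$ follows from \eqref{eq:phiI}, as does the last claim in regime I.

In regime II, write $k=\nu R^\kappa$. If $k\geq\sqrt N$, then $\kappa\geq1/2=a_0$. Convexity gives $a_j\geq a_0+j(a_1-a_0)$, and hence
\[
\frac{a_j-\kappa}j\geq a_1-a_0+\frac{a_0-\kappa}j\geq a_1-\kappa .
\]
Since $a_1-\kappa<0$, we get $n\phi(k)=\nu R^\alpha/k=(nN)^\alpha/k$.
\end{proof}

\subsection{The lower bounds}
Let $H^2(P,Q)=\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2$. We use the following standard facts. The function $H$ is a metric that dominates total variation. Its square is jointly convex, is subadditive over products, and satisfies
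\[
H^2(P,Q)\leq\sum_z\frac{(P(z)-Q(z))^2}{P(z)+Q(z)}\leq\chi^2(P\|Q).
\]
A \emph{prior} $\pi$ is a finitely supported distribution on admissible types. Put
\[
Q^\sigma_\pi=\E_{(p,b)\sim\pi}\big[(P^\sigma_{p,b})^n\big],\qquad \Delta(\pi)=H^2(Q^+_\pi,Q^-_\pi).
\]
Then $\Delta$ is convex in $\pi$. Fix $\eta=2^{-11}$.

\begin{lemma}[\textbf{Reduction to one dataset}]\label{lem:reduction}
Let $\Delta(\pi)\leq256\eta/N$ and $0<\epsilon\leq\eta\min\{1,n_\D^{-1/(2-\beta)}\}$. Draw $N$ types independently from $\pi$, and let $G$ be the event that the $k$-th largest signal is at least $\epsilon^{\rho_{(k)}}$ for every $k\in[N]$. If $\PP(G)\geq49/50$, then $\Rad(\vrho)\geq\epsilon/5$.
\end{lemma}

\begin{proof}
Give the target the admissible type with $p=\min\{1/2,\epsilon^\beta\}$ and $b=\epsilon/p$. For one target example,
\[
H^2(P^+_{p,b},P^-_{p,b})\leq2pb^2\leq4\epsilon^{2-\beta}.
\]
Draw $\sigma$ uniformly and independently of the source types. Given $\sigma$, the data have law $(Q_\pi^\sigma)^N\times(P^\sigma_{p,b})^{n_\D}$. These two laws are within squared Hellinger distance $256\eta+4\eta\leq1/4$, and so within total variation $1/2$. Hence every learner has $\PP(\hat h(x_1)\neq\sigma)\geq1/4$, and
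\[
\PP\big(\{\hat h(x_1)\neq\sigma\}\cap G\big)\geq1/4-1/50>1/5 .
\]
Some fixed $\sigma$ and some fixed sequence of types in $G$ therefore give error probability at least $1/5$. By Lemma~\ref{lem:types}, this instance belongs to $\overline\M(\vrho)$, and an error at $x_1$ costs at least $\epsilon$.
\end{proof}

\begin{lemma}[\textbf{A common marginal}]\label{lem:common}
Let $k\in[N]$ be in regime I. There is a prior $\pi$ with $\Delta(\pi)\leq40\eta/N$, all of whose signals are at least $\eta\phi(N)$, that gives mass at least $k/N$ to a type with signal $\eta\phi(k)$.
\end{lemma}

\begin{proof}
First consider a prior $\pi'$ whose types share one value of $p$ and all satisfy $npb^2\leq1$. For independent draws $b,b'$ from $\pi'$,
\[
\chi^2\big(Q^\sigma_{\pi'}\,\big\|\,(P^+_{p,0})^n\big)=\E(1+pbb')^n-1\leq2np(\E b)^2,
\]
since $e^z-1\leq2z$ on $[0,1]$. The triangle inequality for $H$ gives
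\begin{equation}\label{eq:second-moment}
\Delta(\pi')\leq8np(\E b)^2 .
\end{equation}

For $m\in[N]$, define the type $\tau_m=(p_m,b_m)=\big(\eta(nm)^{2\alpha-1},(nm)^{-\alpha}\big)$. Its signal is $\eta(nm)^{\alpha-1}\geq\eta\phi(N)$. It is admissible because $(p_mb_m)^\beta=\eta^\beta(nm)^{2\alpha-1}\geq p_m$. Also, $np_mb_m^2=\eta/m$.

Now let $m=\min\{k^2,N\}\geq k$ and $\tau^*=(p_m,b^*)$, where $b^*=(m/k)b_m$. We have $b_m\leq b^*\leq\sqrt m\,(nm)^{-\alpha}\leq1$. Indeed, the quantity $\sqrt m\,(nm)^{-\alpha}$ is $n^{-1/2}$ if $\beta=0$, and is $(\sqrt m/\nu)^{1-2\alpha}$ otherwise, with $\sqrt m\leq\nu$ in regime I. So $\tau^*$ is an admissible type. By \eqref{eq:phiI}, its signal is $\eta\phi(k)$, and $np_m(b^*)^2=\eta m/k^2\leq1$.

Let $\pi'$ give mass $k/m$ to $\tau^*$ and the remaining mass to $\tau_m$. Then $\E b\leq2b_m$, so \eqref{eq:second-moment} gives $\Delta(\pi')\leq32\eta/m$. It also gives $\Delta(\delta_{\tau_N})\leq8\eta/N$ for the point mass at $\tau_N$. By convexity, $\pi=(m/N)\pi'+(1-m/N)\delta_{\tau_N}$ has the required properties.
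\end{proof}

\begin{lemma}[\textbf{A hierarchy of noisy types}]\label{lem:hierarchy}
Let $\beta>0$, $R>1$ and $k\in[N]$. Suppose that $0<w\leq n$ and $kw^j\leq\nu R^{a_j}$ for all $j\in[n]$. There is a prior $\pi$ with $\Delta(\pi)\leq256\eta/N$, all of whose signals are at least $\eta\min\{\phi(N)/2,w/n\}$, that gives mass at least $k/(2N)$ to the type $(\eta w/n,1)$.
\end{lemma}

\begin{proof}
For $i\in[n]$, let $g_i(s)=g_i(0)-\theta_is$ be the affine function that agrees with $g$ on $[s_{i-1},s_i]$. By convexity, $g_i\leq g$ on $[0,\infty)$. Define
\[
p_i=\frac\eta nR^{-\theta_i},\qquad b_i=\frac{R^{-\gamma\theta_i}}{2\nu},\qquad N_i=2^{-i}\nu^2R^{g_i(0)} .
\]
We have $p_i^\gamma/2\leq b_i\leq1/2$ and $(1+\gamma)\beta=1$, so $(p_i,b_i)$ is admissible. Since $(1+\gamma)\theta_i\leq(1+\gamma)\theta_1=1-\alpha$, its signal is at least $\eta R^{\alpha-1}/(2n\nu)=\eta\phi(N)/2$.

Let $T=k+\sum_iN_i$. Since $N_1=N/2$ and $N_i\leq2^{-i}N$, we have $N/2\leq T\leq2N$. The prior $\pi$ gives mass $N_i/T$ to $(p_i,b_i)$, and mass $k/T$ to the admissible type $(\eta w/n,1)$. It remains to bound $\Delta(\pi)$.

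Fix an ordered dataset $z$ in which $x_1$ occurs $j$ times, with labels $y_1,\dots,y_j$, and all other examples are $(x_0,y_0)$. Then
\[
(P^\sigma_{p,b})^n(z)=p^j(1-p)^{n-j}2^{-j}\prod_{l=1}^j(1+\sigma by_l).
\]
For $j=0$ this does not depend on $\sigma$, so let $j\geq1$. The products for $\sigma=\pm1$ differ by at most $2\sum_{l\text{ odd}}\binom jlb^l\leq2^jb$. Using $g_i(j+\gamma)\leq g(j+\gamma)=a_j$, we obtain
\begin{align}
|Q^+_\pi(z)-Q^-_\pi(z)|
&\leq\frac1T\Big(k\Big(\frac{\eta w}n\Big)^j+\sum_iN_ip_i^jb_i\Big)\nonumber\\
&\leq\frac1T\Big(\frac\eta n\Big)^j\Big(kw^j+\nu\sum_i2^{-i}R^{g_i(j+\gamma)}\Big)
\leq\frac2T\Big(\frac\eta n\Big)^j\nu R^{a_j}.\label{eq:numerator}
\end{align}
Since $j\in[0,s_j]$, some $i\leq j$ has $g_i(j)=g(j)=2a_j$. Keep only this type in the mixture, and use $(1-p_i)^n\geq1-\eta\geq1/2$ and $b_i\leq1/2$. This gives
\begin{equation}\label{eq:denominator}
Q^+_\pi(z)+Q^-_\pi(z)\geq\frac{N_i}T\,p_i^j\,4^{-j}\geq\frac1T\Big(\frac\eta{8n}\Big)^j\nu^2R^{2a_j}.
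\end{equation}
There are $\binom nj2^j\leq(2n)^j/j!$ such datasets $z$. By \eqref{eq:numerator} and \eqref{eq:denominator},
\[
\Delta(\pi)\leq\sum_{j=1}^n\frac{(2n)^j}{j!}\cdot\frac4T\Big(\frac{8\eta}n\Big)^j\leq\frac8N\big(e^{16\eta}-1\big)\leq\frac{256\eta}N.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For each $k\in[N]$, there is a prior $\pi_k$ with three properties: $\Delta(\pi_k)\leq256\eta/N$; every signal is at least $\eta\phi(N)/2$; and the signal is at least $\eta\phi(k)$ with probability at least $k/(2N)$. In regime I this is Lemma~\ref{lem:common}, and in regime II it is Lemma~\ref{lem:hierarchy} with $w=n\phi(k)$.

Let $\mathcal K$ be whichever of the sets
\[
\{N\}\cup\{k<N:\rho_{(k)}<\rho_{(k+1)}\}
\qquad\text{and}\qquad
\big\{\min\{2^i,N\}:i=0,1,\dots\big\}
\]
has fewer elements, so that $|\mathcal K|\leq q$. For $k\in\mathcal K$, put $\bar k=\min\{N,64|\mathcal K|k\}$, and let $\pi=|\mathcal K|^{-1}\sum_{k\in\mathcal K}\pi_{\bar k}$. By convexity, $\Delta(\pi)\leq256\eta/N$.

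Draw $N$ types from $\pi$, and let $e_{[k]}$ be the $k$-th largest signal. Fix $k\in\mathcal K$. If $\bar k=N$, then $e_{[k]}\geq\eta\phi(\bar k)/2$ surely. Otherwise, the number of signals that are at least $\eta\phi(\bar k)$ is binomial with mean at least $32k$. By the Chernoff bound, it falls below half its mean with probability at most $e^{-4k}$. Now $\sum_{k\geq1}e^{-4k}<1/50$, and $\phi(\bar k)\geq\phi(k)/(64q)$ by Lemma~\ref{lem:phi}. So, with probability at least $49/50$,
\begin{equation}\label{eq:signals}
e_{[k]}\geq\frac{\eta\,\phi(k)}{128q}\qquad\text{for all }k\in\mathcal K .
\end{equation}

Set $\epsilon=\eta\,r(\vrho)/(256q)$. Since $\rho_{(k)}\geq1$, the definition of $r$ gives $\epsilon^{\rho_{(k)}}\leq\eta\phi(k)/(256q)$ for every $k\in[N]$. Given $k$, let $k'$ be the least element of $\mathcal K$ with $k'\geq k$. For the first choice of $\mathcal K$, we have $\rho_{(k)}=\rho_{(k')}$. For the second, we have $k'\leq2k$ and hence $\phi(k)\leq2\phi(k')$. In either case, \eqref{eq:signals} implies
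\[
\epsilon^{\rho_{(k)}}\leq\frac{\eta\,\phi(k')}{128q}\leq e_{[k']}\leq e_{[k]} .
\]
As $r(\vrho)\leq\min\{1,n_\D^{-1/(2-\beta)}\}$, Lemma~\ref{lem:reduction} applies and gives the theorem with $c=\eta/1280$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nfl}]
By Lemma~\ref{lem:phi} and $n_\D\leq n$,
\[
r(\vrho^k)=\phi(k)\geq\tfrac12\phi(\sqrt N)=\tfrac12N^{\alpha/2}(n\sqrt N)^{\alpha-1}.
\]
Apply Theorem~\ref{thm:lower} with $q\leq2$, and \eqref{eq:oracle}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nogain}]
For $j\in[n]$, we have $a_n\leq a_j\leq1/2$, so $\nu R^{a_j}\geq N^{a_j}\geq64kn^j$. In particular, $64k\leq N$. Apply Lemma~\ref{lem:hierarchy} with $64k$ in place of $k$ and with $w=n$. Among $N$ draws from this prior, the number of copies of $(\eta,1)$ is binomial with mean at least $32k$. It is at least $k$ with probability at least $1-e^{-4}>49/50$. Now use Lemma~\ref{lem:reduction} with $\epsilon=\eta\min\{1,n_\D^{-1/(2-\beta)}\}$.
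\end{proof}

\subsection{The upper bound}
Fix $\Pi\in\overline\M(\vrho)$ and put $\ell=288L$. Note that $\ell\geq2\lceil\log_2N\rceil+2$. Below, $C$ denotes constants that depend only on $\beta,C_\beta,C_\rho$. For a given $h\in\hpc$, write
\[
\lambda_t=nP_t(h\neq h^*),\qquad \mu_t=n\,\ex_{P_t}(h),\qquad b_t=\mu_t/\lambda_t\in[0,1].
\]
Sources with $\lambda_t=0$ have $\mu_t=0$ and are omitted from all sums. Let $K_t\sim\mathrm{Bin}(n,\lambda_t/n)$ count the examples of $Z_t$ on which $h$ and $h^*$ disagree. Give each such example the sign $+1$ if $h^*$ is correct on it, and $-1$ otherwise. Given $K_t$, these signs are independent with mean $b_t$. Let $\psi_K(b)$ denote the expected sign of a sum of $K$ independent signs with mean $b$, where $\mathrm{sign}(0)=0$. For $\beta>0$, the Bernstein condition says that
\begin{equation}\label{eq:bias}
b_t\geq c_0(\lambda_t/n)^\gamma,\qquad c_0:=C_\beta^{-1/\beta}\leq1 .
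\end{equation}

\begin{lemma}[\textbf{Undefeated hypotheses}]\label{lem:undefeated}
With probability at least $1-\delta$, $h^*$ is undefeated, and every undefeated $h$ satisfies $\ex_\D(h)\leq(C_\beta\ell/n_\D)^{1/(2-\beta)}$ and
\begin{align}
\mu_t^2&\leq\ell\lambda_t &&(t\in[N]),\label{eq:single}\\
\Big(\sum_t\mu_t\Big)^2&\leq\ell\sum_t\lambda_t,\label{eq:pooled}\\
\Big(\sum_t\E\big[\psi_{K_t}(b_t)\mathbf 1\{K_t\geq j\}\big]\Big)^2&\leq\ell\sum_t\PP(K_t\geq j)&&(j\in[n]).\label{eq:quorum}
\end{align}
The expectations and probabilities in \eqref{eq:quorum} are computed with $h$ held fixed.
\end{lemma}

\begin{proof}
There are $N+n+2\leq4\bar n$ panels, and the voters within each panel are independent. On two copies of the data, all votes between $h$ and $h^*$ are determined by the values of $h$ on at most $2\bar n$ points. By Sauer's lemma, they form at most $(2\bar n+1)^d$ patterns as $h$ varies. Apply Lemma~\ref{lem:sqrt} to each panel and each direction of vote. Outside an event of probability $32\bar n(2\bar n+1)^de^{-L}\leq\delta$, we have
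\[
\big|\sqrt V-\sqrt{\E V}\big|\leq3\sqrt L
\qquad\text{for all }\mathsf P,\ h\in\hpc,\ V\in\{V_{\mathsf P}(h^*,h),V_{\mathsf P}(h,h^*)\}.
\]
Let $A=\E V_{\mathsf P}(h^*,h)$ and $B=\E V_{\mathsf P}(h,h^*)$. For the panel of $Z_t$, we have $A-B=\mu_t$ and $A+B=\lambda_t$. The target panel is analogous, and for the pooled panel these quantities are summed over $t$. For the quorum panel $j$, $A-B$ is the sum on the left of \eqref{eq:quorum}, and $A+B\leq\sum_t\PP(K_t\geq j)$.

In all cases $A\geq B$, using Lemma~\ref{lem:majority} for the quorum panels. So $h^*$ is undefeated. If $h$ is undefeated, then $\sqrt A-\sqrt B\leq12\sqrt L$, and therefore
\[
(A-B)^2\leq144L\big(\sqrt A+\sqrt B\big)^2\leq\ell(A+B).
\]
This gives \eqref{eq:single}--\eqref{eq:quorum}. For the target panel it gives $n_\D\,\ex_\D(h)^2\leq\ell C_\beta\,\ex_\D(h)^\beta$.
\end{proof}

The next two lemmas are deterministic. They concern any $h$ that satisfies \eqref{eq:single} and \eqref{eq:quorum}.

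\begin{lemma}[\textbf{Sources with many disagreements}]\label{lem:many}
If $\beta>0$, then for every $\lambda\geq\ell$,
\[
\sum_{t:\lambda_t\geq\lambda}\mu_t\leq C\ell^2(n/\lambda)^\gamma .
\]
\end{lemma}

\begin{proof}
It suffices to bound the sum over $I_0=\{t:\lambda\leq\lambda_t<2\lambda\}$, because the bounds for $\lambda,2\lambda,4\lambda,\dots$ form a convergent geometric series. Assume $I_0\neq\emptyset$, so that $j=\lfloor\lambda\rfloor$ lies in $[n]$. Put
\[
v_t=\PP(K_t\geq j),\qquad I=\{t:\lambda_t\geq j/8\}\supseteq I_0,\qquad W=\sum_{t\in I}v_tb_t .
\]
A binomial variable is at least the integer part of its mean with probability at least $1/2$, so $v_t\geq1/2$ on $I_0$. For $t\notin I$, we have $v_t\leq(e\lambda_t/j)^j\leq2^{-j}\leq1/N$. Together with \eqref{eq:bias}, these facts give
\[
\sum_tv_t\leq1+\sum_{t\in I}v_t\leq3\sum_{t\in I}v_t\leq3c_0^{-1}(8n/j)^\gamma\,W .
\]
For $t\in I$, \eqref{eq:single} gives $jb_t^2\leq8\lambda_tb_t^2\leq8\ell$. By Lemma~\ref{lem:majority}, $\psi_K(b_t)\geq\frac13b_t\sqrt{j/(8\ell)}$ for all $K\geq j$. Hence \eqref{eq:quorum} implies
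\[
\frac{jW^2}{72\ell}\leq3\ell c_0^{-1}(8n/j)^\gamma\,W .
\]
Since $j\geq\lambda/2$, we conclude that $\sum_{t\in I_0}\mu_t\leq4\lambda W\leq8jW\leq C\ell^2(n/\lambda)^\gamma$.
\end{proof}

\begin{lemma}[\textbf{Sources with few disagreements}]\label{lem:few}
Let $\beta>0$, $R>1$ and $J=\min\{n,\lceil\log_2N\rceil\}$. For every $j\in[J]$,
\[
\sum_{t:\lambda_t\leq\ell}\mu_t^j\leq c_0^{-1}\ell\,(2\ell)^{2j}\,\nu R^{a_j}.
\]
\end{lemma}

\begin{proof}
We may assume that some $\lambda_t$ is positive. Put $u_t=\frac12\min\{1,\lambda_t/\ell\}$ and $M(s)=\sum_tu_t^s$. For $j\in[J]$,
\begin{equation}\label{eq:tails}
u_t^j\leq\PP(K_t\geq j)\leq(2\ell u_t)^j .
\end{equation}
The upper bound follows from $\PP(K_t\geq j)\leq\min\{1,\lambda_t^j\}$. For the lower bound, take $j$ disjoint blocks of $\lfloor n/j\rfloor\geq n/(2j)$ examples. Since $2j\leq\ell$, each block independently contains a disagreement with probability at least $1-e^{-\lambda_t/(2j)}\geq1-e^{-2u_t}\geq u_t$.

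By \eqref{eq:quorum}, \eqref{eq:tails} and the bound $\psi_K(b)\geq b$ of Lemma~\ref{lem:majority},
\begin{equation}\label{eq:moments}
\Big(\sum_tu_t^jb_t\Big)^2\leq\ell(2\ell)^jM(j)\qquad(j\in[J]).
\end{equation}
Since $\lambda_t\geq u_t$, \eqref{eq:bias} gives $b_t\geq c_0u_t^\gamma/\nu$. With $D=\ell\nu^2/c_0^2$, it follows that
\begin{equation}\label{eq:recursion}
M(j+\gamma)^2\leq D(2\ell)^jM(j)\qquad(j\in[J]).
\end{equation}

We now apply a maximum principle to
\[
F(s)=\log\frac{M(s)}{D\,(2\ell)^s\,R^{g(s)}},\qquad s\in[0,s_J].
\]
We have $F(0)\leq0$, because $M(0)\leq N=\nu^2R\leq DR$. By \eqref{eq:recursion} and \eqref{eq:g}, $2F(s_j)\leq F(j)$ for $j\in[J]$. The function $\log M$ is convex by H\"older's inequality, so $F$ is convex on each $[s_{j-1},s_j]$. Its maximum $F^*$ is therefore attained at one of $s_0,\dots,s_J$. If $F^*>0$, it is attained at some $s_j$ with $j\geq1$, and then $2F^*\leq F(j)\leq F^*$, a contradiction.

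Thus $M(j)\leq D(2\ell)^jR^{2a_j}$. Substituting this into \eqref{eq:moments} gives
\[
\sum_tu_t^jb_t\leq c_0^{-1}\ell(2\ell)^j\nu R^{a_j}.
\]
If $\lambda_t\leq\ell$, then $u_t^jb_t\geq(u_tb_t)^j=(\mu_t/(2\ell))^j$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Work on the event of Lemma~\ref{lem:undefeated}, on which the output is undefeated. Let $h$ be any undefeated hypothesis. Fix $k\in[N]$, and let $\mu$ be the $k$-th largest of $\mu_1,\dots,\mu_N$. We claim that
\begin{equation}\label{eq:claim}
\mu\leq C\ell^3\,n\phi(k).
\end{equation}

\emph{Case 1: $k\geq\sqrt N$.} Let $S=\sum_t\mu_t$. By \eqref{eq:pooled}, the Bernstein condition and concavity,
\[
S^2\leq\ell C_\beta\,n^{1-\beta}\sum_t\mu_t^\beta\leq\ell C_\beta(nN)^{1-\beta}S^\beta .
\]
So $k\mu\leq S\leq C\ell(nN)^\alpha$, and Lemma~\ref{lem:phi} gives \eqref{eq:claim}.

\emph{Case 2: $k<\sqrt N$ and $\beta=0$.} Here $n\phi(k)=\sqrt n$, and \eqref{eq:single} gives $\mu\leq\sqrt{\ell n}$.

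In the remaining cases, $\beta>0$. If $\mu\geq\ell$, then by \eqref{eq:single} every source with $\mu_t\geq\mu$ has $\lambda_t\geq\mu^2/\ell\geq\ell$. Lemma~\ref{lem:many} then gives $k\mu\leq C\ell^2(n\ell/\mu^2)^\gamma$, that is, $\mu^{1+2\gamma}\leq C\ell^{2+\gamma}\nu/k$. Whether or not $\mu\geq\ell$, we therefore have
\begin{equation}\label{eq:intermediate}
\mu\leq C\ell^2\max\big\{1,(\nu/k)^{1-2\alpha}\big\}.
\end{equation}

\emph{Case 3: $k<\sqrt N$ and $k\leq\nu$.} By \eqref{eq:identities} and \eqref{eq:phiI}, $n\phi(k)=(\nu/k)^{1-2\alpha}\geq1$. So \eqref{eq:intermediate} gives \eqref{eq:claim}.

\emph{Case 4: $\nu<k<\sqrt N$.} By \eqref{eq:intermediate}, $\mu\leq C\ell^2$. It remains to show that $\mu\leq C\ell^3w_j$ for every $j\in[n]$, where $w_j=(\nu R^{a_j}/k)^{1/j}$. If $j>J$, then $w_j\geq N^{-1/j}\geq1/2$ and we are done. Let $j\leq J$, and consider $k$ sources with $\mu_t\geq\mu$. If at least half of them have $\lambda_t\geq\ell$, then Lemma~\ref{lem:many} gives $\mu\leq C\ell^2\nu/k$, and $\nu/k\leq(\nu/k)^{1/j}\leq w_j$. Otherwise, Lemma~\ref{lem:few} gives
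\[
\frac k2\,\mu^j\leq c_0^{-1}\ell(2\ell)^{2j}\nu R^{a_j},
\qquad\text{so}\qquad
\mu\leq4\ell^2(2\ell/c_0)^{1/j}w_j\leq8c_0^{-1}\ell^3w_j .
\]
This proves \eqref{eq:claim}.

Among the $k$ sources with the smallest transfer exponents, some source $t$ has $\mu_t\leq\mu$. Its exponent is at most $\rho_{(k)}$ and $\ex_{P_t}(h)\leq1$, so
\[
\ex_\D(h)\leq C_\rho\,\ex_{P_t}(h)^{1/\rho_{(k)}}\leq C_\rho\big(C\ell^3\phi(k)\big)^{1/\rho_{(k)}}\leq C\ell^3\phi(k)^{1/\rho_{(k)}} .
\]
Minimizing over $k$ and using the target bound in Lemma~\ref{lem:undefeated} gives $\ex_\D(\hat h)\leq CL^3r(\vrho)$. Finally, $r(\vrho)\geq\min\{n_\D^{-1/(2-\beta)},\phi(N)\}\geq1/\bar n$. So with $\delta=1/\bar n$, the failure event adds at most $r(\vrho)$ to the expected risk, and $L=O(d\log(2\bar n))$.
\end{proof}

\subsection{The price of adaptation}

\begin{proof}[Proof of Corollary~\ref{cor:price}]
Let $f(k)=(nk)^{1-\alpha}\phi(k)$ and $\Lambda=\max_{k\in[N]}f(k)\geq f(1)=1$. Since all exponents are at least $1$, we have $r(\vrho)\leq\Lambda\,r_{\mathrm{or}}(\vrho)$ for every $\vrho$. Since $n_\D\leq n$, we have $r(\vrho^k)/r_{\mathrm{or}}(\vrho^k)=f(k)$. By \eqref{eq:oracle} and \eqref{eq:rate}, it suffices to compute $\Lambda$. By Lemma~\ref{lem:phi}, maximizing over real $k\in[1,N]$ changes it by a factor of at most $2$.

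If $N\leq\nu^2$, then $f(k)=\min\{k,N/k\}^\alpha$, whose maximum is $N^{\alpha/2}$. Suppose $N>\nu^2$. On $[1,\nu]$, $f(k)=k^\alpha$ is increasing. For $k=\nu R^\kappa$ with $\kappa\geq0$, \eqref{eq:identities} gives
\[
f(k)=\nu^\alpha R^{\omega(\kappa)},\qquad
\omega(\kappa)=(1-\alpha)\kappa+\min\Big\{0,\ \min_{j\in[n]}\frac{a_j-\kappa}j\Big\}.
\]
Thus $\omega$ is a minimum of affine functions. Those for $j=1$ and $j=2$ have slopes $-\alpha<0$ and $1/2-\alpha>0$, and they cross at $\kappa^*=2a_1-a_2\in(0,1/2]$. Convexity gives $a_j\geq\kappa^*+j(a_2-a_1)$ for all $j$, and $a_2-a_1<0$. So these two functions attain the minimum at $\kappa^*$, and $\kappa^*$ maximizes $\omega$. Using $a_1=\alpha$,
\[
\omega(\kappa^*)=(1-\alpha)(2\alpha-a_2)+a_2-\alpha=\frac\alpha2+\alpha\Big(a_2-2\alpha+\frac12\Big).
\]
By Lemma~\ref{lem:g}, the last bracket is $0$ for $\beta\leq1/2$, and is $\beta(2\beta-1)/(2(2-\beta))$ for $\beta>1/2$. Since $\nu^\alpha R^{\alpha/2}=N^{\alpha/2}$, the formula follows. The resulting expression lies between $N^{\alpha/2}$ and $N$, which gives the last assertion.
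\end{proof}

\section{Technical lemmas}
The first lemma is a form of the classical relative deviation bound of Vapnik and Chervonenkis. We include the symmetrization proof because our variables are not identically distributed.

\begin{lemma}[\textbf{Square-root deviations}]\label{lem:sqrt}
Let $U_1,\dots,U_m$ be independent, and let $\mathcal A$ be a class of sets that induces at most $\Gamma$ patterns on any $2m$ points. Put $S_A=\sum_i\mathbf 1\{U_i\in A\}$. For $L\geq1$,
\[
\PP\Big(\exists A\in\mathcal A:\ \big|\sqrt{S_A}-\sqrt{\E S_A}\big|>3\sqrt L\Big)\leq4\Gamma e^{-L}.
\]
\end{lemma}

\begin{proof}
Let $S_A'$ be computed from an independent copy $(U_i')$ of the sample. Since $\mathrm{Var}(S_A')\leq\E S_A$, we have $\E(\sqrt{S_A'}-\sqrt{\E S_A})^2\leq1$. So for each $A$, $|\sqrt{S_A'}-\sqrt{\E S_A}|\leq\sqrt2$ with probability at least $1/2$. As $3\sqrt L-\sqrt2\geq\sqrt{2L}$, the probability in the lemma is at most
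\[
2\,\PP\Big(\exists A:\ \big|\sqrt{S_A}-\sqrt{S_A'}\big|>\sqrt{2L}\Big)
\leq2\,\PP\Big(\exists A:\ |S_A-S_A'|>\sqrt{2L(S_A+S_A')}\Big).
\]
Swap each pair $(U_i,U_i')$ independently with probability $1/2$. This preserves the joint law and the value of $S_A+S_A'$. Conditionally on the pairs, $S_A-S_A'$ is a sum of at most $S_A+S_A'$ independent uniform signs. Hoeffding's inequality bounds the probability for each of the at most $\Gamma$ patterns by $2e^{-L}$.
\end{proof}

\begin{lemma}[\textbf{Bias of a majority}]\label{lem:majority}
For $K\geq1$ and $b\in[0,1]$, we have $\psi_K(b)\geq b$ and $\psi_K(b)\geq\frac13\min\{1,b\sqrt K\}$.
\end{lemma}

\begin{proof}
Deleting a uniformly chosen sign from $2i+2$ signs preserves a strict majority and breaks a tie fairly. Hence $\psi_{2i+2}=\psi_{2i+1}$. Let $K\in\{2i+1,2i+2\}$. Differentiating the binomial tail gives
\[
\psi_K'(b)=(2i+1)\binom{2i}i4^{-i}(1-b^2)^i .
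\]
So $\psi_K$ is increasing and concave on $[0,1]$, with $\psi_K(0)=0$ and $\psi_K(1)=1$. This proves $\psi_K(b)\geq b$.

For $i\geq1$, we have $\binom{2i}i4^{-i}\geq1/(2\sqrt i)$. Therefore $(2i+1)\binom{2i}i4^{-i}\geq\sqrt{i+1}\geq\sqrt{K/2}$, which also holds for $i=0$. For $b\leq1/\sqrt K$, we have $(1-b^2)^i\geq1-i/K\geq1/2$, so $\psi_K'(b)\geq\sqrt K/3$. Integrating, and using monotonicity for $b>1/\sqrt K$, proves the second bound.
\end{proof}

\end{document}
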